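# Lower Bounds for Slow Kill in Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow kill fits a sparse model by thresholded gradient steps in which the number of retained variables decreases while the learning rate and the $\ell_2$-shrinkage adapt. Its recovery guarantee asks for a model of size $q>\kappa^2s/4$, where $s$ is the true sparsity and $\kappa$ is a restricted condition number. We show that no tuning of the method relaxes this condition in the worst case, not even its constant. There is a noiseless regression problem with $q=(1-o(1))\kappa^2s/4$ in which all but one of the relevant variables stay at zero forever. This holds for every quantile sequence decreasing to $q$, every shrinkage sequence, and all learning rates accepted by the line search, even if they are chosen with knowledge of the truth. For several broad classes of schedules, the quadratic order remains necessary when the final model size is free as well. The obstacle is the direction of the quantile control: with increasing quantiles, the same update needs a model size only linear in $\kappa$.

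## I. Introduction

This paper asks how weak a condition on the design can support backward variable selection. Let $y=X\beta^*+\epsilon$ with $X\in\mathbb R^{n\times p}$ and $\|\beta^*\|_0\le s$, and let $l(\beta)=\|y-X\beta\|^2/2$. The *slow kill* method of She, Shen and Barbu [1], which develops feature selection with annealing [2], iterates
$$
\beta^{(t)}=\Theta^{\#}\big\{\beta^{(t-1)}-\rho_t^{-1}\nabla l(\beta^{(t-1)});\ q_t,\ \eta_t/\rho_t\big\}. \tag{1}
$$
Here $\Theta^\#(z;q,\bar\eta)$ keeps $q$ entries of $z$ of largest magnitude, divides them by $1+\bar\eta$, and sets the others to zero. The quantiles $q_t$ decrease from order $p$ to a prescribed $q$. The inverse learning rates $\rho_t$ come from a line search with the criterion
$$
l(\beta^{(t)})-l(\beta^{(t-1)})-\langle\nabla l(\beta^{(t-1)}),\beta^{(t)}-\beta^{(t-1)}\rangle\le\frac{\rho_t}{2}\|\beta^{(t)}-\beta^{(t-1)}\|^2. \tag{2}
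$$

Let $\rho_+(m)$ and $\rho_-(m)$ be the maximum and minimum of $\|X\beta\|^2$ over $m$-sparse unit vectors. Take $q_t=q$, $\rho_t=\rho_+(2q)$ and $\eta_t=0$, and let the noise be sub-Gaussian with scale $\sigma$. Then [1, Theorem 1 and Corollary 1] give fixed points with prediction error of order $\sigma^2q\log(ep/q)$, and geometric decay of the statistical error, provided that
$$
\vartheta:=\frac qs>\frac{\kappa_q^2}{4},\qquad \kappa_q:=\frac{\rho_+(2q)}{\rho_-(q+s)}. \tag{3}
$$

This guarantee uses no cooling. One motivation in [1] for varying the three parameters is that early iterations supply a good starting point for later ones, and a good starting point relaxes (3). The best cooling scheme is left undetermined there. One may hope that it reduces (3) to the linear order in the condition number that other algorithms attain. A lower bound that addresses this hope should have three traits.

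(a) *The actual trajectory.* A poor fixed point is not enough, since cooling is meant to avoid poor fixed points. The algorithm must reach the trap from zero, although it may begin with all the variables and a killed variable may return at any step.

(b) *Arbitrary tuning.* The bound should allow data-dependent quantiles and shrinkage, unlimited time, and the large learning rates that (2) may accept.

(c) *A free model size.* If another value of $q$ succeeds on the same data, the failure could be repaired by model selection.

Our findings are as follows.

- At a prescribed cardinality, (3) is asymptotically sharp for every tuning of slow kill, including the constant $1/4$.
- With the final cardinality free, the quadratic order is still necessary. We prove this for all cooling schemes under the theoretical learning rates of [1]. Under line search, we prove it for schemes with bounded drops and for preset schemes with up to $s/2-3$ stages.
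- Increasing quantiles, proposed in [1] as *steady grow* and left for future research, succeed on the designs used for the second result.

Section II presents the lower bounds and compares them with earlier work. Section III treats increasing quantiles for a general loss, and Section IV summarizes. All proofs are in the appendix.

*Notations and symbols.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal J(\beta)$ for the support of $\beta$, and $a\wedge b=\min(a,b)$. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere, $1_I$ is the indicator of $I$, and $e_j=1_{\{j\}}$. The letter $C$ denotes absolute constants that may change between occurrences. Ties in $\Theta^\#$ may be broken arbitrarily, and $q\ge p$ means that all entries are kept.

## II. Does Backward Selection Relax the Regularity Condition?

To cover all tuning rules at once, we consider every trajectory that the line search permits.

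**Definition 1.** A *run* is a sequence generated by (1) from $\beta^{(0)}=0$, with positive integers $q_t$ and numbers $\rho_t>0$, $\eta_t\ge0$, such that (2) holds for all $t\ge1$. The run is *backward* if $q_1\ge q_2\ge\cdots$.

The parameters of a run may depend on $X$, on $y$, and even on $\beta^*$.

### A. A sharp threshold at the prescribed cardinality

**Theorem 1.** *Let $s\ge2$ and $q\ge10^4s$. There are a design $X$, an $s$-sparse vector $\beta^*$, and a set $S\subset\mathcal J(\beta^*)$ with $|S|=s-1$, such that*
$$
\frac{\kappa_q^2}{4}\le\big(1+C\vartheta^{-1/4}\big)\frac{q}{s-1} \tag{4}
$$
*and the following holds for $y=X\beta^*$. Every backward run with $q_t\ge q$ satisfies $\beta^{(t)}_S=0$ for all $t$.*

As $s$ and $\vartheta$ grow, the design violates (3) by a factor that tends to one. Hence the constant $1/4$ cannot be lowered. Shrinkage does not change this. It weakens the condition of [1, Theorem 1] at the price of a bias term proportional to $\|\beta^*\|^2$, but no shrinkage sequence turns that trade into recovery.

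In the construction, $y$ has a second exact representation $X\gamma$. It uses one strong relevant variable, the *anchor*, and slightly more than $q$ irrelevant *decoys*. The anchor makes $\gamma$ an eigenvector of $X^TX$, so gradient steps and shrinkage only rescale the surviving coefficients. The *hidden* variables in $S$ acquire a gradient as decoys are killed, but it stays just below the threshold. A longer step would admit them. However, it would readmit the killed decoys first, and the line search rejects that move.

Under the theoretical learning rates of [1], the failure survives Gaussian noise.

**Corollary 1.** *With $X,\beta^*,S$ as in Theorem 1, let $y=\Lambda X\beta^*+\epsilon$ and $\epsilon\sim N(0,\sigma^2I)$. With probability tending to one as $\Lambda\to\infty$, the following holds simultaneously for all backward runs with $q_t\ge q$ and $\rho_t\ge\rho_+(2q)$: every iterate with $q_t=q$ vanishes on $S$. In particular, the worst-case prediction risk of such an iterate over $s$-sparse signals is infinite.*

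**Remark 1 (Comparison with earlier lower bounds).** For iterative hard thresholding with a fixed $q$, the sufficiency of $\vartheta\gtrsim\kappa^2$ is due to Jain, Tewari and Kar [3]. The closest lower bounds are those of Liu and Barber [4, Theorem 2 and Lemma 1] and Axiotis and Sviridenko [5, Appendix D]. Both obtain the order $\kappa^2$ by placing the algorithm at a poor fixed point, with a fixed quantile and a fixed learning rate. They therefore leave open what cooling can achieve.

The threshold in [4] is $\kappa^2$ rather than $\kappa^2/4$ because the goal there is to match the loss of an arbitrary sparse vector. Theorem 1 shows failure at the easier task of noiseless recovery. The value $\kappa^2/4$ also occurs as a sufficient threshold for matching pursuit with replacement in [6].

The idea of hiding relevant variables behind distractors appears in Foster, Karloff and Thaler [7], whose example gives a barrier linear in $\kappa$; see [6]. Under a small-set expansion hypothesis, Lin, Mirrokni and Woodruff [8] rule out the order $\kappa^{1-\varepsilon}$ for all polynomial-time sparse least-squares algorithms. Neither result distinguishes backward from forward methods. Ye et al. [9] make such a distinction for network pruning, where deletions are irreversible.

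### B. Freeing the final cardinality

The design in Theorem 1 is tailored to $q$. We now construct designs that are well conditioned up to a level $Q$, as measured by
$$
\bar\kappa_Q:=\|X\|^2/\rho_-(Q),
$$
and on which slow kill fails whether it stops above or below $Q$. By (3), a constant schedule succeeds once $Q/s\ge C\bar\kappa_Q^2$. The largest possible order for a lower bound is therefore $\bar\kappa_Q^2$.

#### 1) Small drops or moderate learning rates

**Theorem 2.** *Let $Q\ge s\ge4$ and $J\ge1$. There are a design with $\bar\kappa_Q\le CJ\sqrt{Q/s}$, an $s$-sparse $\beta^*$, and a set $S\subset\mathcal J(\beta^*)$ with $|S|\ge s/2$, such that the following holds for $y=X\beta^*$. Suppose a backward run has $q_t\ge s$, and each step $t\ge2$ satisfies*
$$
q_{t-1}-q_t\le J\qquad\text{or}\qquad\rho_t\ge\rho_+(1)/J. \tag{5}
$$
*Then $\beta_S^{(t)}=0$ for all $t$.*

With $J=1$, a single design covers two cases. One is an arbitrary cooling scheme under the rule $\rho_t\ge\rho_+(q_t+q_{t-1})$ of [1, Corollary 1]. The other is the slowest scheme, which kills one variable at a time, waits as long as it likes, and uses any learning rate accepted by (2).

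#### 2) Large drops with line search

In Theorem 2 the decoys have low curvature, so killing them costs little. A step that kills many of them can then pass (2) with a very large learning rate. To prevent this, a kill must look expensive to the line search and yet be cheap after further iterations. We arrange this by making the sum of each batch of decoys nearly collinear with a contrast among several anchors.

**Theorem 3.** *Let $Q\ge s\ge8$, and let $\mathcal Q\subset\{s,s+1,\dots\}$ have at most $s/2-3$ elements smaller than $3Q$. There are a design with $\bar\kappa_Q\le C\sqrt{Q/s}$, an $s$-sparse $\beta^*$, and a set $S\subset\mathcal J(\beta^*)$ with $|S|\ge s/2$, such that the following holds for $y=X\beta^*$. Every backward run with all $q_t\in\mathcal Q$ satisfies $\beta_S^{(t)}=0$ for all $t$.*

The constant does not depend on the number of stages, and the run may skip levels or dwell on them adaptively. The theorem covers the inverse and sigmoidal schemes of [1] with $T=100$ whenever $s\ge208$. It also covers geometric cooling at a fixed ratio when $s$ exceeds a constant multiple of $\log(3Q/s)$.

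**Remark 2 (Squeezing, refitting and high dimensions).** Theorems 1–3 remain true under the usual modifications of slow kill.

- Squeezing the design to the current support deletes $S$ permanently.
- A ridge or least-squares refit on the current support may be inserted at any time. The run may also start from any ridge estimate, or from the minimum-norm interpolant. See the end of Appendix E.
- One may append a diagonal block to $X$, with zero responses, without changing the iterates. A suitably scaled Gaussian block gives $p\gg n$ and preserves the bounds on the restricted isometry numbers at levels up to $2q$ or $2Q$.

## III. Increasing Quantiles for a General Loss

The next theorem shows that the quadratic barrier comes from the direction of the quantile control. Here $l$ is any differentiable loss and $\beta^*$ is any $s$-sparse vector.

**Theorem 4.** *Let $h,T$ be positive integers. Consider a run with $q_t=ht$, $\eta_t=0$ and $\rho_t\le\rho$. Assume that, for some $\mu>0$,*
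$$
l(\beta^*)-l(\beta)-\langle\nabla l(\beta),\beta^*-\beta\rangle\ge\frac\mu2\|\beta^*-\beta\|^2\quad\text{whenever }\|\beta\|_0\le hT. \tag{6}
$$
*Let $\kappa=\rho/\mu$ and $0<\varepsilon<E_0:=l(0)-l(\beta^*)$. Then $l(\beta^{(T)})\le l(\beta^*)+\varepsilon$, provided that*
$$
hT\ge4\kappa s+h\kappa\log\{(1+s/h)E_0/\varepsilon\}. \tag{7}
$$

Apply this to the design of Theorem 2 with $J=1$, or to that of Theorem 3. The constructions give $\|y\|\le Q^C$, $\|X\|\ge1$, and $\beta_j^*>1/2$ on $S$. Take $h=1$, $T=Q-s$, $\rho_t=\|X\|^2$, $\mu=\rho_-(Q)$ and $\varepsilon=\mu/10$.

The right-hand side of (7) is at most $C\sqrt{Q/s}\,(s+\log Q)$. This is below $Q-s$ once $Q/s$ exceeds an absolute constant. Then $\|\beta^{(T)}-\beta^*\|^2\le1/5$, so steady grow selects every variable of $S$, while the backward runs select none.

**Remark 3 (Relation to forward methods).** Linear dependence on $\kappa$ is known for modified thresholding operators [4] and for adaptively weighted regularization [5], [6]. Zhang [11] obtains the order $\kappa\log\kappa$ for orthogonal matching pursuit. Graded hard thresholding pursuit [12] increases the sparsity by one per iteration and refits exactly. The one-step inequality in our proof follows the greedy analysis of [10], [11]. The role of Theorem 4 is to obtain the linear order from the unmodified update (1).

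## IV. Summary

At a prescribed cardinality, the condition $\vartheta>\kappa_q^2/4$ is asymptotically the exact limit of slow kill, however its quantiles, learning rates and shrinkage are chosen. The quadratic order persists for every final cardinality under the schedules of Theorems 2 and 3. Reversing the quantile control reduces it to linear order.

These are worst-case results. They use signals with a polynomially large dynamic range and do not contradict the good empirical performance reported in [1]. We have not optimized the constants in Theorems 2 and 3. One case remains open: a run that ends far below $Q$, combines large drops with large learning rates, and uses levels that are either numerous or chosen after seeing the data.

## Appendix: Proofs

### A. Preliminaries

**Lemma A.1.** *If $\|X\beta\|^2\ge\lambda\,\mathrm{dist}^2(\beta,\mathbb Rw)$ for all $\beta$, then $\rho_-(m)\ge\lambda\min_{|I|\le m}\|w_{I^c}\|^2/\|w\|^2$.*

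*Proof.* If $\beta$ is a unit vector supported on $I$, then $\mathrm{dist}^2(\beta,\mathbb Rw)=1-\langle\beta,w_I\rangle^2/\|w\|^2\ge\|w_{I^c}\|^2/\|w\|^2$. ∎

For a single step, write $\beta=\beta^{(t-1)}$, $\beta^+=\beta^{(t)}$, $d=\beta^+-\beta$, $\rho=\rho_t$ and $\eta=\eta_t$. Define the *scores*
$$
z=\rho\beta-\nabla l(\beta).
$$
The step selects $q_t\wedge p$ indices of largest absolute score and sets $\beta_j^+=z_j/(\rho+\eta)$ on them. Criterion (2) reads $\|Xd\|^2\le\rho\|d\|^2$.

Theorems 1–3 are proved by induction. Each construction has an index set $U$ disjoint from $S$. The induction hypothesis prescribes the form of $\beta$ in terms of a set $A\subset U$ with $|A|=q_{t-1}\wedge|U|$, where $A=U$ for $t=1$. The vector $\beta$ is either zero or has support $A$. Put $K=U\setminus A$.

Call an index *removed* if it lies in $A$ and is not selected. Call it *entering* if it lies outside $A$ and $\beta_j^+\neq0$. In each construction, the scores vanish outside $U$ when $K=\emptyset$. When $K\ne\emptyset$, we have $q_t\le|A|$. Therefore:

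> **(E)** There are at least as many removed indices as entering ones. The absolute score of each entering index is at least that of each removed index.

If $\beta=0$, then $z=X^Ty\ne0$, so $d\neq0$. Thus $d=0$ implies $|A|\le q_t\le q_{t-1}$, and the hypothesis carries over unchanged. We may therefore assume $d\ne0$ in these three proofs.

### B. Proofs of Theorem 1 and Corollary 1

**The design.** Put
$$
k=s-1,\qquad b=\sqrt{q/k}\ge100,\qquad\delta=10/b,\qquad N=\lfloor(1-2\delta)kb\rfloor .
$$
Note that $kb=q/b$. Split the $p=q+N+k$ coordinates into $\{0\},D,P,S$, of sizes $1,q-1,N,k$. Let $B=\{0\}\cup D$ and $U=B\cup P$.

Define $\gamma_0=q-1$, $\gamma_D=1_D$ and $\gamma_S=0$. Give $\gamma$ distinct values in $[1-2\delta,1-\delta]$ on $P$. Set
$$
v=e_0-1_D+b1_S,\qquad c=\gamma_P-\frac{\|\gamma_P\|^2}{q-1}e_0,\qquad a=\frac{1_S}{kb},\qquad w=v-c.
$$
Then $\|v\|^2=2q$, $\langle v,\gamma_B\rangle=\langle c,\gamma\rangle=0$, and $(I+ca^T)w=v$. With $\Pi=I-vv^T/(2q)$, let
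$$
X=\Pi(I+ca^T),\qquad\beta^*=\gamma+w.
$$
The support of $\beta^*$ is $\{0\}\cup S$. Since $Xw=0$, we have $y=X\gamma$.

We have $\|\gamma_P\|^2\le q/b$, $\|c\|^2\le2q/b$ and $\|a\|^2=1/q$. Hence $\|ca^T\|\le\varepsilon:=\sqrt{2/b}$ and $\|X\|\le1+\varepsilon$. Also,
$$
\|X\beta\|=\min_{x\in\mathbb R}\|(I+ca^T)(\beta-xw)\|\ge(1-\varepsilon)\,\mathrm{dist}(\beta,\mathbb Rw).
$$
Every entry of $w$ has magnitude at least $1-2\delta$, and $\|w\|^2\le2q(1+\varepsilon)^2$. Moreover, $p-(q+s)=N-1\ge(1-3\delta)q/b$. Lemma A.1 gives
$$
\kappa_q\le\frac{2b\,(1+\varepsilon)^4}{(1-\varepsilon)^2(1-3\delta)^3},
$$
which proves (4).

**The trajectory.** The induction hypothesis is that $\beta=\theta\gamma_A$, where $0\le\theta\le1$ and $A\supset B$ indexes the largest entries of $\gamma$. The vector $\gamma-\beta$ is orthogonal to $a$ and $v$, so
$$
-\nabla l(\beta)=\gamma-\beta+a\langle c,\gamma-\beta\rangle .
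$$
Consequently,
$$
z=\phi\gamma_A+\gamma_K+g1_S,\qquad\phi=\rho\theta+1-\theta,\qquad g=\frac{\theta\|\gamma_K\|^2}{kb}\le\bar g:=(1-\delta)^2(1-2\delta). \tag{8}
$$
Write $\theta^+=\phi/(\rho+\eta)$.

*Case 1: $\rho\ge1$.* Here $1\le\phi\le\rho$. The scores on $U$ are ordered as the entries of $\gamma$, and all exceed $g$. The hypothesis therefore holds for $\beta^+$, with $\theta^+\in[0,1]$.

*Case 2: $1-\delta<\rho<1$.* Here $1-\delta<\phi\le1$. The $q$ largest scores are those on $B$, and all scores on $U$ exceed $g$. Hence $d_B$ is a multiple of $\gamma_B$ and $d_S=0$. This gives $Xd=d$, contradicting (2).

*Case 3: $\rho\le1-\delta$.* Let $R$ be the set of removed indices in $B$. Since $q_t\ge q$, we have $|R|\le N+k\le2q/b$. Since $\phi>0$, index $0$ has the largest score in $B$, so $0\notin R$. Thus $d_B=(\theta^+-\theta)\gamma_B-\theta^+1_R$, and
$$
\langle v,d_B\rangle=\theta^+|R|,\qquad\|d\|^2\ge(\theta^+-\theta)^2(q-1)^2+\theta^2|R|\ge(\theta^+)^2|R|/2.
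$$
It follows that $|\langle v,d_B\rangle|\le2\sqrt{q/b}\,\|d\|$.

If $d_S\neq0$, then all of $K$ is selected, because its scores exceed $g$. In that case
$$
\frac{\|d_S\|^2}{\|d\|^2}\le\frac{kg^2}{\|\gamma_K\|^2}\le\frac{\|\gamma_K\|^2}{q}\le\frac1b .
$$
The bound $\|d_S\|^2\le\|d\|^2/b$ is trivial when $d_S=0$. Therefore $|\langle v,d\rangle|\le3\sqrt{q/b}\,\|d\|$ and $\|ca^Td\|\le\sqrt2\,\|d\|/b$. We conclude that
$$
\|Xd\|^2\ge\|\Pi d\|^2-2\|d\|\,\|ca^Td\|\ge(1-8/b)\|d\|^2>\rho\|d\|^2,
$$
again contradicting (2). This proves Theorem 1. ∎

**Proof of Corollary 1.** By homogeneity, take $y=X\beta^*+\epsilon/\Lambda$. Since $p\le2q$, we have $\rho\ge\|X\|^2\ge1$.

Let $\mathcal C$ be the closed cone of vectors that are orthogonal to $w$ or have a zero entry. It meets $\ker X=\mathbb Rw$ only at zero. Hence there is $\mu_0\in(0,1]$ with $\|X\xi\|^2\ge2\mu_0\|\xi\|^2$ on $\mathcal C$. For $\xi\in\mathcal C$,
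$$
\|(\rho I-X^TX)\xi\|^2\le\rho^2\|\xi\|^2-\rho\|X\xi\|^2\le(\rho-\mu_0)^2\|\xi\|^2.
$$
Let $3\nu$ be the smallest gap between distinct numbers in $\{\gamma_j:j\in U\}\cup\{\bar g\}$. The event $\|X^T\epsilon\|\le\mu_0\nu\Lambda$ has probability tending to one.

On this event, we show inductively that $\beta=\theta\gamma_A+\xi$, with $\theta,A$ as before, $\xi\in\mathcal C$ and $\|\xi\|\le\nu\theta$. The scores differ from (8) by $(\rho I-X^TX)\xi+X^T\epsilon/\Lambda$. The norm of this vector is at most
$$
\nu\{(\rho-\mu_0)\theta+\mu_0\}\le\nu\phi .
$$
Let $A'$ index the $q_t\wedge|U|$ largest entries of $\gamma$. In (8), the scores on $A'$ exceed all others by at least $3\nu\phi$, so $A'$ is selected. Further indices are selected only if $q_t>|U|$, in which case $g=0$. Thus $\beta^+=\theta^+\gamma_{A'}+\xi^+$ with $\|\xi^+\|\le\nu\theta^+$.

If $q_t<p$, then $\xi^+$ has a zero entry. Otherwise no thresholding has occurred yet, and $\xi^+$ lies in the range of $X^T$. In both cases $\xi^+\in\mathcal C$.

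When $q_t=q$, the selected set is $B$. On the original scale, the prediction error is then at least $\rho_-(q+s)\Lambda^2q$. ∎

### C. A common design for Theorems 2 and 3

Now put $k=\lceil s/2\rceil$, $N=2Q$ and $b=\sqrt{N/k}$, so that $1\le b\le2\sqrt{Q/s}$. The coordinates consist of anchors $H$, decoys $D$, hidden variables $S$, and one further index $\circ$. Their sizes satisfy $|H|\le\lfloor s/2\rfloor-1$, $|D|=N$ and $|S|=k$. Let $U=H\cup D$.

In each proof we choose $0<\lambda\le1/600$, a positive semidefinite matrix $M$ on $\mathbb R^U$ with $L:=\|M\|\in\{1,2\}$, and vectors $\gamma,c\in\mathbb R^U$ such that
$$
M\gamma=L\gamma,\quad Mc=0,\quad c_D=\gamma_D,\quad\|c\|^2\le3N,\quad1\le\gamma_j\le1.1\ \ (j\in D). \tag{9}
$$
In particular $c\perp\gamma$. Set $a=1_S/(kb)$ and $w=-c+b1_S+\sqrt N e_\circ$, and define
$$
X=\mathrm{diag}\{(M+\lambda I)^{1/2},I\}\,(I-wa^T),\qquad\beta^*=\frac{L}{L+\lambda}(\gamma+w).
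$$
Then $Xw=0$ and $S\subset\mathcal J(\beta^*)\subset H\cup S\cup\{\circ\}$, so $\beta^*$ is $s$-sparse. For any vector $x$,
$$
\|Xx\|^2=x_U^TMx_U+\lambda\|x_U+\langle a,x\rangle c\|^2+\|x_S-x_\circ1_S/\sqrt k\|^2, \tag{10}
$$
and $\|\langle a,x\rangle c\|^2\le3\|x_S\|^2$. Hence $1\le\rho_+(1)\le\|X\|^2\le3$.

Lemma A.1 applies, with $\|w\|^2\le5N$ and $\|w_{I^c}\|^2\ge N/2$ for $|I|\le Q$. It gives
$$
\bar\kappa_Q\le30/\lambda. \tag{11}
$$

Let $\beta$ be supported on $U$, and write $r=\rho-\lambda$. Since $y=LX\gamma/(L+\lambda)$, the scores are
$$
z_U=r\beta+L\gamma-M\beta,\qquad z_S=g1_S,\qquad z_\circ=0,\qquad g=-\frac{\lambda\langle c,\beta\rangle}{kb}. \tag{12}
$$
Thus $d_\circ=0$. By (10), the line search implies
$$
d_U^TMd_U+(1-\rho)\|d_S\|^2\le\rho\|d_U\|^2, \tag{13}
$$
and
$$
d_U^TMd_U\le r\|d_U\|^2\quad\text{and}\quad r\ge0\qquad\text{if }d_S=0. \tag{14}
$$
Finally, $\|d_U+\langle a,d\rangle c\|^2\ge0.99\|d_U\|^2-297\|d_S\|^2$. Substituting this in (10) shows that in all cases
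$$
\rho\ge0.99\lambda. \tag{15}
$$

### D. Proof of Theorem 2

Take $H=\{0\}$, $\lambda=1/(600Jb)$ and $\Gamma=4\sqrt{N/\lambda^3}$. Give $\gamma$ distinct values in $[1,1.1]$ on $D$, and set
$$
\gamma=\Gamma e_0+\gamma_D,\qquad u=\gamma/\|\gamma\|,\qquad M=uu^T,\qquad c=\gamma_D-\frac{\|\gamma_D\|^2}{\Gamma}e_0 .
$$
Then (9) holds with $L=1$, and (11) gives the bound on $\bar\kappa_Q$.

The induction hypothesis is that $\beta=\theta\gamma_A$, where $A$ indexes the largest entries of $\gamma$, $\theta\ge0$, and
$$
\chi:=1-\theta\omega\ge0,\qquad\omega:=\|\gamma_A\|^2/\|\gamma\|^2 .
$$
By (12),
$$
z=\phi\gamma_A+\chi\gamma_K+g1_S,\qquad\phi=r\theta+\chi,\qquad g=\frac{\lambda\theta\|\gamma_K\|^2}{kb}\le\frac{\theta}{400J}.
$$
Write $\theta^+=\phi/(\rho+\eta)$ and $\Delta=\theta^+-\theta$. Let $R$ be the removed set and $A'=A\setminus R$.

We use the following implication twice:
$$
0\in A',\quad d_U=\Delta\gamma_{A'}-\theta\gamma_R,\quad\langle u,d\rangle^2\le(1-\lambda)\|d_U\|^2\quad\Longrightarrow\quad|\Delta|\le\lambda\theta/2. \tag{16}
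$$
It follows from the value of $\Gamma$ and the chain
$$
\lambda\Gamma^2\Delta^2\le\lambda\|d_U\|^2\le\mathrm{dist}^2(d_U,\mathbb R\gamma)\le\|d_U-\Delta\gamma\|^2\le1.21N(\theta+|\Delta|)^2 .
$$

**Step 1: no hidden variable enters.** Suppose that $i\ge1$ hidden variables enter, with common value $h=g/(\rho+\eta)>0$. Then $\theta>0$ and $K\neq\emptyset$. By (E), $|\phi|\le g$. Hence $|\theta^+|\le h$ and $r\theta\le g$, so $\rho\le1/(200J)$. Condition (5) now forces $q_{t-1}-q_t\le J$.

We first check that $r>0$. We have $\langle c,\beta\rangle\le0$, the entries of $\beta_K^+$ are nonnegative, and $|\langle c,\gamma_{A'}\rangle|\le\|\gamma_D\|^2$. Thus $\langle c,d\rangle\ge-1.21Nh$. Since $\langle a,d\rangle=ih/(kb)$,
$$
2\lambda\langle a,d\rangle\langle c,d\rangle\ge-2.42\lambda b\,ih^2\ge-\|d_S\|^2/2 .
$$
So (10) gives $\|Xd\|^2>\lambda\|d\|^2$, and $r>0$ by (2).

It follows that $\phi>\chi\ge0$. The scores on $A$ are ordered as $\gamma$ and exceed those on $K\cup\{\circ\}$. The selected set therefore consists of $A'$ and the $i$ hidden variables. This gives $|R|\le i+J\le2iJ$. Also $0\in A'$, because $q_t\ge s>k$. By (13) and (16), $h\ge\theta^+\ge0.9\theta$.

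Since $\|\gamma_{A'}\|^2\ge\|\gamma\|^2/2$ and $\|\gamma_R\|^2\le\lambda\|\gamma\|^2$,
$$
\langle u,d\rangle^2=\frac{(\Delta\|\gamma_{A'}\|^2-\theta\|\gamma_R\|^2)^2}{\|\gamma\|^2}\ge\frac14\Delta^2\|\gamma_{A'}\|^2-\lambda\theta^2\|\gamma_R\|^2 .
$$
Insert this in (13) and use $\rho\le1/4$. We obtain
$$
0.6\,i\theta^2\le(1-\rho)ih^2\le(\rho+\lambda)\theta^2\|\gamma_R\|^2\le\frac{1.21\cdot2iJ}{100J}\,\theta^2,
$$
a contradiction.

**Step 2: the hypothesis is preserved.** Now $d_S=0$, so $r\ge0$ by (14), and $\phi\ge\chi\ge0$. Thus $\beta^+$ equals $\theta^+\ge0$ times the restriction of $\gamma$ to its $q_t\wedge|U|$ largest entries.

Since $\omega$ cannot increase, it suffices to show $1-\theta^+\omega\ge0$. This is clear if $\Delta\le0$. If $\Delta>0$, the definition of $\theta^+$ gives
$$
1-\theta^+\omega=(\lambda+\eta)\theta^++(r-\omega)\Delta\ge\lambda\theta^+-(1-r)\Delta .
$$
For $r\ge1-\lambda$, the right-hand side is nonnegative because $\Delta\le\theta^+$. For $0\le r<1-\lambda$, it is nonnegative by (14) and (16). ∎

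### E. Proof of Theorem 3

**The design.** Take $|H|=\lfloor s/2\rfloor-1$ and $\lambda=1/(600b)$. Order $D$, and cut it after position $q-|H|$ for each $q\in\mathcal Q$ with $q<|U|$. Since $|U|<3Q$, this produces consecutive batches $D_1,\dots,D_m$ with $m\le|H|-1$.

Put $\delta=1/(100m)$ and $\gamma_j=1+10\delta(m-i)$ for $j\in D_i$. If $j$ lies in an earlier batch than $j'$, then
$$
\gamma_j\ge(1+9\delta)\gamma_{j'}. \tag{17}
$$
Let $\ell_i=\|\gamma_{D_i}\|$. Choose orthonormal vectors $f_0,\dots,f_m\in\mathbb R^H$ with $f_0=1_H/\sqrt{|H|}$. Define
$$
\gamma=\Gamma f_0+\sum_{i=1}^m(\gamma_{D_i}+\ell_if_i),\qquad c=\sum_{i=1}^m(\gamma_{D_i}-\ell_if_i),
$$
$$
x^TMx=2\langle f_0,x\rangle^2+\sum_{i=1}^m\big\|x_{D_i}+\langle f_i,x\rangle\gamma_{D_i}/\ell_i\big\|^2 .
$$
Then (9) holds with $L=2$, and (11) gives the bound on $\bar\kappa_Q$.

Below, the constants in $O(\cdot)$ are bounded by fixed powers of $Q$. They depend neither on $\Gamma$ nor on the run. We take $\Gamma=Q^C$ with $C$ sufficiently large.

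**The induction hypothesis.** The set $A$ consists of $H$ and an initial segment of batches, called *live*. The other batches are *dead*. The iterate has the form
$$
\beta=\theta\Gamma f_0+\theta\gamma_{A\cap D}+\sum_{i=1}^m\alpha_i\ell_if_i,\qquad0\le\theta\le1.1,
$$
where $\alpha_i=\theta$ for live batches and $\theta\le\alpha_i\le2.5\theta$ for dead batches.

Put $\phi=2-(2-r)\theta$ and $\psi_i=2-(1-r)\alpha_i$. By (12),
$$
z_U=\phi\Gamma f_0+\phi\sum_{i\text{ live}}(\gamma_{D_i}+\ell_if_i)+\sum_{i\text{ dead}}\big\{(2-\alpha_i)\gamma_{D_i}+\psi_i\ell_if_i\big\},
$$
and
$$
0\le g=\frac{\lambda}{kb}\sum_{i\text{ dead}}\alpha_i\ell_i^2\le\frac\theta{100}.
$$
Write $\theta^+=\phi/(\rho+\eta)$ and $\Delta=\theta^+-\theta$. Let $\alpha_i^+=\theta^+$ for batches that are live before the step, and $\alpha_i^+=\psi_i/(\rho+\eta)$ for dead ones. Note that
$$
\psi_i-\phi=\theta-(1-r)(\alpha_i-\theta). \tag{18}
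$$

**Case 1: $r\ge1-\delta$.** We show that the hypothesis is preserved. Here $\phi\ge(1-2\delta)(2-\theta)\ge0.88$ and $|2-\alpha_i|\le2-\theta$. By (17), the scores of live decoys exceed all absolute scores outside $A$.

For a dead batch, (18) gives $\psi_i\ge\phi$. Also,
$$
2.5\phi-\psi_i=3-2.5\theta-(1-r)(2.5\theta-\alpha_i)\ge0.25-1.65\delta>0 .
$$
Each anchor score is therefore at least $\phi(\Gamma/\sqrt{|H|}-2.5\|\gamma_D\|)>1.1\phi$. Since $q_t\in\mathcal Q$, the step retains $H$ and an initial segment of whole batches. Moreover, $\theta^+\le\alpha_i^+\le2.5\theta^+$.

It remains to show $\theta^+\le1.1$. If $r\ge1.9$, then $\phi\le1.1r$, as one checks at $\theta=0$ and $\theta=1.1$. This suffices.

If $r<1.9$, the part of $d$ orthogonal to $f_0$ has norm $O(1)$. Then (14) yields $0.1\Gamma^2\Delta^2=O(1)$, so $|\Delta|\le0.1$. The identity
$$
(2+\lambda+\eta)\theta^+=2+(2-r)\Delta
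$$
now gives $\theta^+\le1.1$.

**Case 2: $r<1-\delta$.** We show that the line search rejects the step. By (15), $r\ge-0.01\lambda$, so $\phi$ and all the $\psi_i$ are $O(1)$.

*(i) All anchors are selected.* The anchor scores are $\phi\Gamma/\sqrt{|H|}+O(1)$, and all other scores are $O(1)$. Since $q_t>|H|$, removing an anchor requires $\phi\Gamma=O(1)$. In that event $\theta\ge1/2$, and $\|\beta^+\|=O(1)$ by (15). Thus $d=-\theta\Gamma f_0+O(1)$, and
$$
\|Xd\|^2\ge2\langle f_0,d\rangle^2>1.5\|d\|^2 .
$$
This contradicts (2), since $\rho<1+\lambda$.

*(ii) A coordinatewise form of the line search.* Let $x=1-r$ if $d_S=0$, and $x=3/4$ otherwise. In the latter case, (E) gives $|\phi|\le g\le\theta/100$. Then $r\le2.01-2/1.1<0.2$, so $\rho<1/4$. In both cases, (13) and (14) give
$$
\delta\le x\le1,\qquad d_U^TMd_U\le(1-x)\|d_U\|^2 .
$$
For $j\in D_i$, put $h_j=(\alpha_i^+-\alpha_i)\gamma_j$. By (i),
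$$
\|d_U\|^2=\Gamma^2\Delta^2+\sum_{j\in D}(d_j^2+h_j^2),\qquad d_U^TMd_U=2\Gamma^2\Delta^2+\sum_{j\in D}(d_j+h_j)^2 .
$$
Consequently,
$$
F:=(1+x)\Gamma^2\Delta^2+\sum_{j\in D}F_j\le0,\qquad F_j:=x(d_j^2+h_j^2)+2d_jh_j. \tag{19}
$$

*(iii) Bounds on $F_j$.* A retained live decoy has $d_j=h_j$, and a dead decoy that does not enter has $d_j=0$. Both satisfy $d_jh_j\ge0$. A removed decoy has $d_j=-\theta\gamma_j$ and $h_j=\Delta\gamma_j$, so
$$
F_j\ge x\theta^2\gamma_j^2-O(\theta|\Delta|). \tag{20}
$$
We claim that an entering decoy $j\in D_i$ satisfies
$$
F_j\ge-x\theta^2\gamma_j^2-O(\theta|\Delta|+\Delta^2). \tag{21}
$$
If $\alpha_i>2$, then $d_j<0$. Also $(\rho+\eta)(\alpha_i^+-\alpha_i)=2-(1+\lambda+\eta)\alpha_i<0$. Hence $F_j\ge0$.

Otherwise $\alpha_i<2$ and $d_j>0$. By (E) and (17), $2-\alpha_i\ge\phi$, that is, $\alpha_i-\theta\le(1-r)\theta$. Then (18) gives $\psi_i-\phi\ge r(2-r)\theta$. There are two possibilities.

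- If $d_S=0$, then $r\ge0$. So $\alpha_i^+\ge\theta^+$ and $\alpha_i^+-\alpha_i\ge\Delta-x\theta$.
- If $d_S\ne0$, then (15) gives $\alpha_i^+\ge\theta^+-0.022\theta$. So $\alpha_i^+-\alpha_i\ge\Delta-1.03\theta$.

Thus $h_j\ge-(\zeta\theta+|\Delta|)\gamma_j$, with $\zeta=x$ in the first case and $\zeta=1.03$ in the second. In both cases $(1/x-x)\zeta^2\le x$. If $h_j\ge0$, then $F_j\ge0$. If $h_j<0$, minimizing over $d_j$ gives $F_j\ge-(1/x-x)h_j^2$. This proves (21).

*(iv) Summation.* If no index is removed, then none enters, and $F\ge x\|d\|^2>0$.

Otherwise, use (E) to match the entering decoys with distinct removed ones. By (17), the sum of $\gamma_j^2$ over the removed decoys exceeds that over the entering decoys by at least $\delta$. Hence (20) and (21) give
$$
F\ge\Gamma^2\Delta^2+\delta^2\theta^2-O(\theta|\Delta|+\Delta^2).
$$
For large $\Gamma$, this is positive unless $\theta=\Delta=0$. That cannot occur, because $\theta=0$ implies $\phi=2$ and $\Delta>0$. So $F>0$, contradicting (19). ∎

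**Verification of Remark 2.** A refit on $A$ with ridge parameter $\eta\ge0$ has the prescribed form in each construction:

- in Appendix B, with $\theta=1/(1+\eta)$;
- in Appendix D, with $\theta=1/(\omega+\lambda+\eta)$;
- in Appendix E, with $\theta=2/(2+\lambda+\eta)$ and $\alpha_i=2/(1+\lambda+\eta)$ for dead batches.

These values satisfy the respective induction hypotheses. In each construction $X^Ty$ is a multiple of $\gamma$, which is an eigenvector of $X^TX$. Hence the full ridge estimates and the minimum-norm interpolant are given by the same formulas with $A=U$.

### F. Proof of Theorem 4

Let $\beta=\beta^{(t-1)}$, $g=\nabla l(\beta)$ and $E_t=l(\beta^{(t)})-l(\beta^*)$. Let $I$ consist of $\mathcal J(\beta)$ and the $h$ indices outside it with the largest $|g_j|$, or all remaining indices if there are fewer than $h$. Put $x=\|g_I\|$. Then $|g_j|\le x/\sqrt h$ for $j\notin I$.

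The new iterate minimizes $\langle g,\beta'-\beta\rangle+\rho_t\|\beta'-\beta\|^2/2$ over $q_t$-sparse vectors $\beta'$. The vector $\beta-g_I/\rho_t$ is feasible. Hence (2) gives
$$
E_{t-1}-E_t\ge x^2/(2\rho).
$$
On the other hand, (6) gives
$$
E_{t-1}\le\sum_j\Big\{g_j(\beta_j-\beta_j^*)-\frac\mu2(\beta_j-\beta_j^*)^2\Big\}\le\Psi(x):=\frac{x^2}{2\mu}+\sum_{j\in\mathcal J(\beta^*)}\Big(\frac{x|\beta_j^*|}{\sqrt h}-\frac\mu2|\beta_j^*|^2\Big)_+ .
$$
The function $\Psi$ is continuous and strictly increasing on $[0,\infty)$. It satisfies $x^2/(2\mu)\le\Psi(x)\le(1+s/h)x^2/(2\mu)$.

Suppose that $E_T>\varepsilon$. For each $t\le T$, the two displays imply
$$
\int_{E_t}^{E_{t-1}}\frac{2\rho\,du}{\{\Psi^{-1}(u)\}^2}\ge1 .
$$
Sum over $t$ and substitute $u=\Psi(x)$. With $x_0=\Psi^{-1}(E_0)$ and $x_1=\Psi^{-1}(\varepsilon)$,
$$
T<2\rho\int_{x_1}^{x_0}\frac{\Psi'(x)}{x^2}\,dx\le\kappa\log\frac{x_0^2}{x_1^2}+2\rho\sum_{j\in\mathcal J(\beta^*)}\frac{|\beta_j^*|}{\sqrt h}\int_{\mu\sqrt h|\beta_j^*|/2}^{\infty}\frac{dx}{x^2}\le\kappa\log\frac{(1+s/h)E_0}{\varepsilon}+\frac{4\kappa s}{h}.
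$$
This contradicts (7). ∎
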